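# Polylogarithmic Hardness of Exploring a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one can approximate the minimum expected time in which a single agent visits all $n$ states of a known Markov Decision Process. For every $\varepsilon>0$, we prove that no polynomial-time algorithm approximates this time within a factor $(\log n)^{1/2-\varepsilon}$, unless NP has quasi-polynomial-time algorithms. Under the Exponential Time Hypothesis, we exclude the factor $c\sqrt{\log n}/(\log\log n)^{3/2}$ for some constant $c>0$. Both results hold for communicating processes in which each state either tosses a fair coin or offers at most two deterministic moves. Without the coins, the problem has a constant-factor approximation.

## 1 Introduction

This paper concerns the limits of efficient planning for the exploration of a Markov Decision Process (MDP). An agent knows the transition probabilities and wants to minimize the expected "covering time", the number of steps until it has visited every state. Chan and Feron [3] posed this problem as a model of a vehicle searching a region under uncertainty. They found optimal policies for several Birth-Death processes, and proposed efficient approximation algorithms as the goal for general MDPs.

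Two special cases suggest that a constant factor might be achievable. If all transitions are deterministic, we have the path version of the asymmetric traveling salesman problem, which has a constant-factor approximation by Svensson, Tarnawski and Végh [18] together with [6]. If the process is an uncontrolled random walk on an undirected graph, Ding, Lee and Peres [4] approximate its cover time deterministically within a constant factor. We show that combining choice with chance makes the problem harder than either case. Unless NP has quasi-polynomial-time algorithms, the factor $(\log n)^{1/2-\varepsilon}$ cannot be achieved in polynomial time (Theorem 3.2).

Published work on the complexity of controlled covering has concentrated on exact optimization. This is NP-hard for the choice random walk [7] and PSPACE-complete for biased walks on directed graphs [9]. Nawaz and Ornik [13] give heuristics for general MDPs. Approximation algorithms and hardness results are known for maximizing a general submodular reward in an MDP [15], [17], but such a reward can let several different states satisfy the same requirement. In our problem each requirement is a single state, and on reaching it the process forgets where it came from. This prevents a direct encoding of set cover or group Steiner tree.

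Our proof uses the timing of control instead. We first consider a game in which balls must fill bins to a level of about $K$, and only a small fraction of the balls can be placed freely. If the other balls can be aimed at one class of bins at a time, the errors in each class can be repaired while the next is being filled. The surplus is then $O(1)$ per bin. If they cannot be aimed, the last errors arise too late to be repaired, and the surplus is of order at least $\sqrt{K/\log K}$ per bin. It is hard to tell these cases apart. We then nest $K$ levels of the game in an MDP so that the surpluses add up.

Combining a two-prover proof system with a set system goes back to Lund and Yannakakis [11] and Feige [5]. Nesting such a construction to obtain polylogarithmic hardness is an idea of Halperin and Krauthgamer [8]. Allocation processes in which only some balls come with a choice were studied by Peres, Talwar and Wieder [14].

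### 1.1 Notation and Terminology

An MDP has $n$ states, each with a finite set of actions, and each action specifies the distribution of the next state. A transition takes one unit of time. Policies may be randomized and may depend on the entire history. We write $V^*$ for the optimal expected covering time from a given start state $s_0$.

An MDP is *binary* if each state is either a *coin state*, with one action and two equally likely successors, or a *decision state*, with one or two deterministic actions. It is *communicating* if every state can be reached from every other under some policy. An algorithm approximates $V^*$ within $\alpha$ if it returns a number in $[V^*,\alpha V^*]$.

Logarithms written $\log$ are to base two. Quasi-polynomial time means time $2^{(\log m)^{O(1)}}$ on inputs of size $m$. The Exponential Time Hypothesis (ETH) implies that 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [10].

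We use standard concentration inequalities [12]. Suppose a function of $k$ independent variables changes by at most $d$ when one variable is changed. Then a deviation of $x$ from its mean, in a given direction, has probability at most

$$\exp(-2x^2/(kd^2)). \tag{1}$$

If each of $k$ events has conditional probability at least $p$ given the past, then (1) with $d=1$ also bounds the probability that at most $kp-x$ of them occur.

A *Bernoulli sum* is a sum of independent $\{0,1\}$-valued variables, which may be constant. A Bernoulli sum $Y$ with mean $\mu$ satisfies

$$\mathbb{E}e^{\lambda Y}\le e^{(\lambda+\lambda^2)\mu}\quad(|\lambda|\le1),\qquad \mathbb{P}(Y\le\mu-x)\le e^{-x^2/(2\mu)}. \tag{2}$$

## 2 An Allocation Game with Little Control

### 2.1 Problem Setup

Fix a power of two $g\ge2^{10}$. The final approximation gap will be proportional to $g$. Put

$$\eta=2^{-36}/g,\qquad t=2^{36}g^2.$$

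Let $K$ be the least power of two with $K\ge8\eta^{-2}\ln(16/\eta)$, and let $q=8K$. Thus $K=\Theta(g^2\log g)$ and $K\ge2^{72}g^2$. We make no attempt to optimize constants.

**Definition 2.1** A *menu system* consists of a finite set $G$ of *groups*, a finite set $E$ of *questions*, and a nonempty list of *options* for each question. Each option is a subset of $G$. We require $|G|$, $|E|$ and the size of each option to be powers of two. The *size* $\ell$ of the system is $|G|$ times the total number of options.

**Definition 2.2** A menu system is *focusable* if $G$ can be partitioned into $q$ classes of equal size with the following property. For each class $c$, one can choose an option $O_c(e)$ for every question $e$, so that a uniform element of $O_c(e)$, for uniform $e$, is uniform on class $c$.

The system is *diffuse* if every $X\subseteq G$ with $|X|\le|G|/32$ satisfies

$$\frac1{|E|}\sum_{e\in E}\ \max_{O\text{ an option of }e}\frac{|O\cap X|}{|O|}\le\frac78.$$

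Given a menu system, let $b$ be the least power of two with $b\ge(K\ell)^5$. Each group receives $b$ bins, so there are $A=b|G|$ bins in all. The *allocation game* places one ball in each round.

- With probability $\eta$ the round is *free*, and the agent chooses the bin.
- Otherwise the round is *ordinary*. A uniform question is drawn, and the agent chooses one of its options. A uniform group is then drawn from that option, and the ball goes to a uniform bin of that group.

The agent may use the past and any side information, provided each draw has the stated distribution conditional on everything before it. Let $N_i(R)$ be the number of balls in bin $i$ after $R$ rounds.

We call an event *rare* if its probability is at most $e^{-b/K^2}$, and we put $\delta=A^{-K}/8$. Since $K^5\le A\le2(K\ell)^6$, we have $\ln A\le K\ell$. Hence $\ln(2^\ell A^4/\delta)\le2K^2\ell\le b/K^2$, and so

$$\text{a union of at most }2^\ell A^4\text{ rare events has probability at most }\delta. \tag{3}$$

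The table below summarizes what we will prove about the two types of system.

| Menu system | Growth in demand per level | Demand after $K$ levels |
|---|---|---|
| Focusable | at most $6$ | at most $7K$ |
| Diffuse | at least $g$ | at least $(g+1)K$ |

Table 1: The two cases, starting from a demand of $K$ balls per bin

### 2.2 Telling the two types apart

We use the following form of the PCP theorem [1], [2] and the parallel repetition theorem [16].

**Theorem 2.1** *There is a constant $\kappa>0$ with the following property. Given a 3SAT formula $\varphi$ with $m\ge2$ clauses and an integer $r\ge1$, one can construct in time $m^{O(r)}$ a regular bipartite graph $(W,E)$, an alphabet $\Sigma$, and nonempty constraints $C_e\subseteq\Sigma\times\Sigma$ for $e\in E$, such that $|W|$ and $|E|$ are powers of two and:*

*a) if $\varphi$ is satisfiable, some labeling $W\to\Sigma$ satisfies every constraint;*

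*b) otherwise, every labeling satisfies at most a fraction $2^{-\kappa r}$ of the constraints.*

To obtain regularity and the powers of two, start from the bounded-degree clause-variable instance in [5]. Add linearly many dummy vertices and unconstrained edges, so that the graph is 8-regular and each side has size a power of two. This preserves a constant gap. Then take the $r$-fold product.

Let $d$ be the least integer with $q^{d-1}\ge|\Sigma|$, and let $\Omega=\mathbb{F}_q^d$. Identify the labels with distinct vectors of $\Omega$ whose first coordinate is 1. The *cells* of a label $\sigma$ are

$$H(\sigma,c)=\{z\in\Omega:\langle\sigma,z\rangle=c\},\qquad c\in\mathbb{F}_q.$$

**Lemma 2.1** *If $Y\subseteq\Omega$ has density at most $1/4$, then at most $4q$ labels have a cell with at least half of its points in $Y$.*

**Proof:** Give $\Omega$ the uniform measure, and let $f$ be the indicator of $Y$ minus its mean. Then $\|f\|_2^2\le1/4$. The variables $\langle\sigma,z\rangle$ are pairwise independent. Hence the functions $f_\sigma=\mathbb{E}[f\mid\langle\sigma,z\rangle]$ are projections of $f$ onto mutually orthogonal spaces of mean-zero functions, and $\sum_\sigma\|f_\sigma\|_2^2\le1/4$. For each label in the statement, $f_\sigma\ge1/4$ on a cell of measure $1/q$, so $\|f_\sigma\|_2^2\ge1/(16q)$. ■

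**Proposition 2.1** *From $\varphi$ one can construct, in time $m^{O(\log g)}$, a menu system which is focusable if $\varphi$ is satisfiable and diffuse otherwise.*

**Proof:** Apply Theorem 2.1 with $r=O(\log g)$ large enough that $2^{-\kappa r}\le1/(64q^2)$. Let $G=W\times\Omega$, and let the questions be the edges. The options of $e=(u,w)$ are

$$\big(\{u\}\times H(\sigma,c)\big)\cup\big(\{w\}\times H(\sigma',c)\big),\qquad(\sigma,\sigma')\in C_e,\ c\in\mathbb{F}_q.$$

The time bound follows from $|\Omega|\le q^2|\Sigma|$.

Suppose the labeling $(\sigma_w)$ satisfies every constraint. Let class $c$ be $\bigcup_w\{w\}\times H(\sigma_w,c)$, and use the options given by this labeling and by $c$. A uniform endpoint of a uniform edge is a uniform vertex, so the system is focusable.

Now suppose $\varphi$ is unsatisfiable, and let $|X|\le|G|/32$. Write $X_w=\{z:(w,z)\in X\}$, and call $w$ *heavy* if $X_w$ has density greater than $1/4$. At most $1/8$ of the vertices are heavy, so at most $1/4$ of the edges have a heavy endpoint.

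For each other vertex $w$, Lemma 2.1 applied to $X_w$ gives a list of at most $4q$ labels. Call an edge between two such vertices *consistent* if some pair of listed labels satisfies it. Choosing a uniform label from each nonempty list satisfies each consistent edge with probability at least $1/(16q^2)$. Therefore at most $1/4$ of the edges are consistent.

At least half of the edges remain. Every option $O$ of such an edge uses an unlisted label at one endpoint, so $|O\cap X|\le\frac34|O|$. The average in Definition 2.2 is thus at most $7/8$. ■

### 2.3 Focusable systems: constant surplus

We now give each bin a random *demand*, the number of balls it needs. We begin by estimating the deficit of a bin which is deliberately undersupplied.

**Lemma 2.2** *Let $M\ge K$. Let $D$ and $Z$ be independent Bernoulli sums with $M-5\le\mathbb{E}D\le M-4$ and $\mathbb{E}Z=(1-\eta)M$. Then $\mathbb{E}(D-Z)^+\le\eta M-15/4$.*

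**Proof:** Put $\lambda=\eta/4$. Using $y^+\le e^{\lambda y-1}/\lambda$ and (2),

$$\mathbb{E}(Z-D)^+\le\frac1\lambda\exp\big(-\lambda(\eta M-5)+2\lambda^2M-1\big)\le\frac4\eta e^{-\eta^2M/8}\le\frac14.$$

The last step is the choice of $K$. Now add $\mathbb{E}(D-Z)\le\eta M-4$. ■

**Proposition 2.2** *Suppose the system is focusable, and let $M$ be an integer with $K\le M\le7K$. Let the demands $D_i$ be i.i.d. Bernoulli sums with mean in $[M-5,M-4]$, independent of the draws in the game.*

*There is a strategy which, with probability at least $1-\delta$, meets all demands within $(M+1)A$ rounds and has at least $3A$ of those rounds left as spare free rounds. The spare rounds may be used arbitrarily. The strategy only needs to know which demands have already been met.*

**Proof:** Each class has $B=A/q\ge b$ bins. Number the classes $1,\dots,q$, and play $q+1$ phases of $MB$ rounds each. Since $M\le q$, this takes at most $(M+1)A$ rounds.

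In phase $c\le q$, answer question $e$ with $O_c(e)$. In phase $q+1$, answer arbitrarily. Use the free rounds of phase $c+1$ on bins of class $c$ whose demands are unmet, as long as there are any. All other free rounds are spare.

Fix $c\le q$. For a bin $i$ of class $c$, let $Z_i$ count the ordinary balls it receives in phase $c$. This is a binomial variable with mean $(1-\eta)M$. Put $S=\sum_i(D_i-Z_i)^+$, where the sum is over class $c$. By Lemma 2.2, $\mathbb{E}S\le B(\eta M-15/4)$.

Let $S'=\mathbb{E}[S\mid(Z_i)]$. This is a sum of nonincreasing 1-Lipschitz functions of the $Z_i$, so changing one round changes it by at most 1. By (1),

$$\mathbb{P}(S'\ge\mathbb{E}S+B/8)\le e^{-B/(32M)}.$$

Given $(Z_i)$, the terms of $S$ are independent, and each is a 1-Lipschitz function $\psi$ of a demand $D$. If $D'$ is an independent copy of $D$, then Jensen's inequality, symmetry and (2) give, for $|\lambda|\le1$,

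$$\mathbb{E}e^{\lambda(\psi(D)-\mathbb{E}\psi(D))}\le\mathbb{E}\cosh\big(\lambda(\psi(D)-\psi(D'))\big)\le\mathbb{E}e^{\lambda(D-D')}\le e^{2M\lambda^2}.$$

Taking $\lambda=1/(32M)$ yields

$$\mathbb{P}(S\ge S'+B/8)\le e^{-B/(512M)}.$$

Finally, by (1), the number $F$ of free rounds in phase $c+1$ satisfies

$$\mathbb{P}\big(F\le B(\eta M-1/2)\big)\le e^{-B/(2M)}.$$

These three events are rare. Outside them, $S\le B(\eta M-7/2)\le F-3B$. Phase $c+1$ then completes class $c$ with $3B$ free rounds to spare. Applying (3) to the $3q$ events finishes the proof. ■

The free rounds which complete a class arrive after its random supply has stopped, so they can correct its errors exactly. Only the ordinary rounds of the last phase are spent merely waiting for control.

### 2.4 Diffuse systems: large surplus

In a diffuse system, a constant fraction of the groups keep receiving random balls until the end. The next lemma measures the resulting error.

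**Lemma 2.3** *If $Z$ is binomial with standard deviation $\nu\ge1$, then $\mathbb{E}|Z-y|\ge\nu/4$ for every real $y$.*

**Proof:** Let $Y=Z-\mathbb{E}Z$. Its fourth moment is at most $3\nu^4+\nu^2\le4\nu^4$. By Hölder's inequality, $\nu^2\le(\mathbb{E}|Y|)^{2/3}(\mathbb{E}Y^4)^{1/3}$, so $\mathbb{E}|Y|\ge\nu/2$. Also $\mathbb{E}|Y|\le\mathbb{E}|Z-y|+|y-\mathbb{E}Z|\le2\,\mathbb{E}|Z-y|$. ■

**Proposition 2.3** *Suppose the system is diffuse. Fix any numbers $D_1,\dots,D_A$ and any strategy, which may depend on them. With probability at least $1-\delta$,*

$$\sum_i|N_i(R)-D_i|\ge2gA\qquad\text{for all integers }R\text{ with }tA\le R\le K^2A. \tag{4}$$

**Proof:** Fix $R$, and condition on the history through round $R-tA$. This fixes the numbers $y_i=D_i-N_i(R-tA)$. Call the next $tA$ rounds the *window*.

For each group $\gamma$, prepare an independent sequence of uniform bins of $\gamma$. The $k$th ordinary ball of the window which reaches $\gamma$ goes to the $k$th bin in this sequence. For $i\in\gamma$, let $Z_i(k)$ count the occurrences of $i$ among the first $k$ entries. We claim that the following statements hold outside a union of rare events.

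*a) The window has at most $2gA$ free rounds.* Their expected number is $\eta tA=gA$. By (1), the failure probability is at most $e^{-A/2^{35}}$.

*b) For every $X\subseteq G$ with $|X|\le|G|/32$, at least $tA/16$ ordinary balls of the window land outside $X$.* For fixed $X$, each round produces such a ball with conditional probability at least $(1-\eta)/8\ge3/32$. The failure probability is therefore at most $e^{-tA/512}$. There are at most $2^\ell$ sets $X$.

*c) For every group $\gamma$ and every integer $k\in[tb/32,\,32tb]$,*

$$\sum_{i\in\gamma}|Z_i(k)-y_i|\ge b\sqrt t/64.$$

Indeed, $Z_i(k)$ has variance $(k/b)(1-1/b)\ge t/64$. By Lemma 2.3, the sum has mean at least $b\sqrt t/32$. Changing one entry changes the sum by at most 2, so (1) bounds the failure probability by $e^{-b/2^{18}}$. There are at most $32tA$ pairs $(\gamma,k)$.

Assume a), b) and c). Let $k_\gamma$ be the number of ordinary balls of the window which reach $\gamma$. Since $\sum_\gamma k_\gamma\le tb|G|$, the set $X=\{\gamma:k_\gamma>32tb\}$ has size at most $|G|/32$. By b), the other groups receive at least $tA/16$ balls. Those with $k_\gamma<tb/32$ account for at most $tA/32$ of them. Hence at least $|G|/1024$ groups have $k_\gamma\in[tb/32,\,32tb]$.

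Apply c) to these groups. Each free ball reduces the total error by at most 1, so

$$\sum_i|N_i(R)-D_i|\ge\frac{|G|}{1024}\cdot\frac{b\sqrt t}{64}-2gA=4gA-2gA=2gA.$$

Over all $R$, we have excluded at most $K^2A(1+2^\ell+32tA)\le2^\ell A^4$ rare events. The result follows from (3). ■

Note that (4) holds for all $R$ simultaneously. The agent cannot avoid it by choosing when to stop, even if it knows the demands in advance.

## 3 Covering Policies for Nested Allocation Games

### 3.1 Problem Setup

Given a menu system, we build a binary MDP from *modules* of heights $0,\dots,K$. Each module has one entrance. A *visit* lasts from entering the module until leaving it. Put $\Lambda=7A$.

A module of height 0 is a deterministic path followed by a complete binary tree of decision states with $K$ leaves. Each leaf leads out of the module. The length of the path is chosen so that a visit takes exactly $\Lambda$ transitions. Covering this module requires $K$ visits, and $K$ visits suffice.

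A module of height $h\ge1$ has $A$ disjoint *children* of height $h-1$, one for each bin. It also has the following states of its own.

1. The entrance is the first of a chain of $\log(1/\eta)$ coin states. If all show heads, the process moves to the free tree. At the first tail, it moves to the ordinary part.
2. In the *ordinary part*, a tree of coin states draws a question, a tree of decision states selects an option, and a tree of coin states draws a group. Each group has one further tree of coin states, shared by all options, which leads to the entrance of a uniform child in that group. This part has at most $A+3\ell\le2A$ states.
3. The *free tree* is a binary tree of decision states whose leaves are identified with the states of the ordinary part and the entrances of the children. It has at most $3A$ leaves.
4. The *gate* is a chain of $\log A$ coin states, entered whenever a child is left. If all show heads, the process leaves the module. At the first tail, it returns to the entrance.

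Parts 1–3 form the *dispatcher*, which is acyclic. A *round* runs from the entrance through the dispatcher, one child and the gate. A module has at most $\Lambda$ states of its own, and a round uses each at most once.

The MDP is a single module of height $K$, called the *root*. The root has no gate, so leaving one of its children leads directly to its entrance, which is $s_0$. This MDP is binary and communicating. With $\theta=\Lambda A^{K-1}$, its number of states satisfies

$$\theta A\le n\le A^{K+2}. \tag{5}$$

**Lemma 3.1** *Under any policy and conditional on any past, a round of the root has expected duration between $\theta$ and $4\theta$. From any state, the expected time to reach $s_0$ is at most $12\theta$.*

**Proof:** A visit to a module of height $1\le h<K$ includes a $j$th round with probability $(1-1/A)^{j-1}$, and this is decided before that round begins. Each round consists of one visit to a child and at most $\Lambda$ other transitions. By induction, the expected duration of a visit lies between $\Lambda A^h$ and

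$$\Lambda(2A^h+A^{h-1}+\dots+A)\le3\Lambda A^h.$$

This gives the first claim. From an arbitrary state, the expected time to reach a gate or $s_0$ is at most $4\theta$. Leaving the remaining modules in turn takes expected time at most $\sum_{h<K}(\Lambda+3\Lambda A^h)\le8\theta$. ■

We number the rounds of a module consecutively over all its visits. For each round, we reserve in advance an independent toss for each of the module's own coin states. For a module $x$ of height $1\le h<K$, let $\xi_{x,j}$ indicate that the gate tosses reserved for round $j$ are all heads. For a positive integer $k$, put

$$D_x(k)=1+\sum_{j<Ak}\xi_{x,j}.$$

Then

$$\text{round }Ak\text{ of }x\text{ takes place during visit number }D_x(k). \tag{6}$$

For a module of height 0, put $D_x(K)=K$. In both cases, $D_x(k)$ is a Bernoulli sum with mean in $[k,k+1]$. These variables are i.i.d. over the children of a module, and independent of the tosses in its dispatcher.

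Thus a module which needs $k$ balls per bin becomes, for its parent, a bin with demand about $k$. This is how the surplus at one level is passed on to the next. For the rest of the section, put

$$\tau=32\,\theta AK.$$

### 3.2 Focusable systems: a fast policy

**Proposition 3.1** *If the menu system is focusable, then $V^*\le\tau$.*

**Proof:** Let $M_h=K+6h$. In a module of height 0, visit the leaves in turn. In a module of height $h\ge1$, follow the strategy of Proposition 2.2 with $M=M_{h-1}+5$ and demands $D_i(M_{h-1})$. Act arbitrarily once its phases are over.

The agent can tell which demands have been met. By (6), a child of positive height has met its demand exactly when it has completed $AM_{h-1}$ rounds. The spare free rounds are sent to the leaves of the free tree, one after another.

The success event in Proposition 2.2 is determined by the reserved tosses. There are at most $A^K$ modules of positive height, so all their success events hold with probability at least $7/8$. Assume that they do.

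Once a module of height $h$ has completed $AM_h$ rounds, its spare rounds have covered its dispatcher, and all demands of its children are met. Hence each child has completed $AM_{h-1}$ rounds, or $K$ visits if $h=1$. Each child has also been left at least once, so its gate, if it has one, is covered. By downward induction, the whole MDP is covered when the root has completed $AM_K=7AK$ rounds.

By Lemma 3.1, these rounds take expected time at most $28\,\theta AK$. If the attempt fails, reset all counters and repeat. The expected total time is at most $\frac87\cdot28\,\theta AK=\tau$. ■

### 3.3 Diffuse systems: every policy is slow

**Proposition 3.2** *If the menu system is diffuse, then $V^*\ge g\tau/64$.*

**Proof:** Fix a policy with finite expected covering time, and continue it arbitrarily after the covering is complete. Let $K_h=K+gh$.

Consider a module $x$ of height $h\ge1$, and write $D_i=D_i(K_{h-1})$ for its children. Their common mean $\mu$ satisfies $K_{h-1}\le\mu\le K^2/2$. By (2), outside a rare event,

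$$\sum_iD_i\ge A(K_{h-1}-1). \tag{7}$$

Next, condition on the private randomness of the policy and on all reserved tosses outside the dispatcher of $x$. This fixes the $D_i$, while each round of $x$ still uses fresh tosses. The rounds of $x$ are therefore a play of the allocation game under some strategy. In particular, a free round which passes through the ordinary part is just a randomized choice of a bin.

If $x$ has only finitely many rounds, we extend the play by a fixed rule. This is a valid strategy because, under our conditioning, the earlier rounds of $x$ determine whether another one occurs. By Proposition 2.3, (4) holds at $x$ with probability at least $1-\delta$.

Thus, with probability at least $1-2\delta A^K=3/4$, both (4) and (7) hold at every module of positive height. On this event we prove the following claim by induction on $h$:

*At any time when a module of height $h\ge1$ has been covered, at least $AK_h$ of its rounds have reached a child.*

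Let $R$ be the number of such rounds. Every child has been covered. If $h=1$, each child has therefore been entered at least $K$ times. If $h>1$, the induction hypothesis shows that each child has reached its round $AK_{h-1}$, and we apply (6). In both cases, $N_i(R)\ge D_i$ for all $i$.

By (7), $R\ge A(K-1)\ge tA$. If $R>K^2A$, the claim holds since $K_h\le K^2$. Otherwise, (4) and (7) give

$$R=\sum_iD_i+\sum_i|N_i(R)-D_i|\ge A(K_{h-1}-1+2g)\ge AK_h.$$

This proves the claim.

Let $J$ be the number of root rounds begun before the covering is complete. The claim at the root gives $\mathbb{E}J\ge\frac34AKg$. The event $J\ge j$ is determined before round $j$ begins. By Lemma 3.1, round $J$ therefore ends at expected time at least $\theta\,\mathbb{E}J$. By the same lemma, it ends at most $12\theta$ after the covering time in expectation. Hence the expected covering time is at least

$$\tfrac34\theta AKg-12\theta\ge\tfrac12\theta AKg=g\tau/64.$$

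■

### 3.4 Hardness of approximation

We can now combine the two cases.

**Theorem 3.1** *Given a 3SAT formula $\varphi$ with $m\ge2$ clauses and a power of two $g\ge2^{10}$, one can construct in time $m^{O(g^2\log^2g)}$ a binary communicating MDP with $n\ge2^{g^2}$ states, and an integer $\tau\le32n\log n$, such that:*

*a) if $\varphi$ is satisfiable, then $V^*\le\tau$;*

*b) if $\varphi$ is unsatisfiable, then $V^*\ge g\tau/64$;*

*c) in both cases, $s_0$ is reached from any state in expected time at most $\tau$, under any policy.*

**Proof:** Apply the construction of Section 3.1 to the menu system of Proposition 2.1. Then $A=m^{O(\log g)}$ and $K=O(g^2\log g)$, so (5) gives the bound on size and running time. It also gives $\log n\ge K\ge g^2$ and $\tau\le32nK\le32n\log n$. Parts a), b) and c) follow from Proposition 3.1, Proposition 3.2 and Lemma 3.1. ■

**Theorem 3.2** *Suppose a polynomial-time algorithm approximates $V^*$ within $\alpha(n)$ on all binary communicating MDPs with a sufficiently large number $n$ of states.*

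*a) If $\alpha(n)=(\log n)^{1/2-\varepsilon}$ for a fixed $\varepsilon\in(0,1/2)$, then every problem in NP can be solved in quasi-polynomial time.*

*b) If $\alpha(n)=c\sqrt{\log n}/(\log\log n)^{3/2}$, where $c>0$ is a sufficiently small absolute constant, then ETH is false.*

*c) If $\alpha(n)$ is constant, then $\mathrm{P}=\mathrm{NP}$.*

**Proof:** In each case we choose $g$ so that $\alpha(n)\le g/768$ for large $m$. The algorithm then distinguishes the two cases of Theorem 3.1, in which $\log n=O(g^2\log^2g\,\log m)$.

*a)* Take $g=\Theta((\log m)^{1/\varepsilon})$. The reduction takes quasi-polynomial time, and $\log n=O(g^{2+\varepsilon}\log^2g)$. Since $(2+\varepsilon)(1/2-\varepsilon)<1$, we have $\alpha(n)=o(g)$.

*b)* Take $g=\Theta(m^{1/4})$. The reduction and the algorithm take time $2^{O(\sqrt m\log^3m)}=2^{o(m)}$. Moreover, $\log n\le Cg^2\log^3g$ for an absolute constant $C$, and $\log\log n\ge\log g$. Thus $\alpha(n)\le c\sqrt C\,g$, and $c=1/(768\sqrt C)$ suffices.

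*c)* Take $g$ to be a sufficiently large constant. ■

One might hope to compute a good policy without estimating its value. Define an *efficient controller* to be a possibly randomized algorithm which receives the MDP and the history, and returns the next action in polynomial time.

**Corollary 3.1** *Suppose an efficient controller has expected covering time at most $\alpha(n)V^*$ on all sufficiently large binary communicating MDPs. In cases a), b) and c) of Theorem 3.2, 3SAT has a bounded-error randomized algorithm running in quasi-polynomial time, time $2^{o(m)}$ and polynomial time, respectively.*

**Proof:** Choose $g$ as above. Simulate the controller for $g\tau/256$ steps, and accept if it covers the MDP. If $\varphi$ is satisfiable, Markov's inequality shows that we accept with probability at least $2/3$.

Suppose $\varphi$ is unsatisfiable and we accept with probability $p>0$. Returning to $s_0$ and repeating the simulated run until it succeeds is a covering policy. By parts b) and c) of Theorem 3.1,

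$$g\tau/64\le V^*\le(g\tau/256+\tau)/p.$$

Hence $p\le1/4+64/g<1/3$. ■

**Remark 3.1** Theorem 3.2 also holds if the agent must return to its start, or if the covering time is maximized over start states. By Theorem 3.1 c), either change increases the value by at most $\tau$, which leaves a gap of $g/128$.

## 4 Conclusion and Future Directions

We have shown that the optimal covering time of an MDP cannot be approximated in polynomial time within $(\log n)^{1/2-\varepsilon}$, unless NP has quasi-polynomial-time algorithms. This holds for one agent with full knowledge of a communicating process built from binary decisions and fair coins. Under this assumption, general approximation algorithms of the kind proposed in [3] must lose a power of $\log n$.

We have not determined the best possible exponent. Our construction needs about $g^2$ levels to produce a gap of order $g$, so passing $1/2$ would require a further idea. Each level also multiplies the size of the instance, and it remains to be seen whether a power of $\log n$ can be excluded assuming only $\mathrm{P}\ne\mathrm{NP}$. Finally, our processes are far from planar. It would be valuable to know whether a constant factor is achievable for a vehicle moving on a planar terrain with local noise.
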